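\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newenvironment{proofof}[1]{\par\noindent{\it Proof of #1:}}{\qed}
\newcommand{\AND}{{\tt AND}}
\newcommand{\OR}{{\tt OR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{The AND-OR game: The Limits of Equilibrium Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the \AND-\OR\ game, a bidder with value $1$ for a whole set of $m$ items and a
bidder with value $v$ for any one of them meet in simultaneous first price auctions
with complete information. For $m=2$ and $v>1/2$, the mixed Nash equilibrium is known
to be essentially unique. We show how far this extends to weaker solution concepts,
for every $m\ge2$, every $v>1/m$ and every tie breaking rule. Every correlated
equilibrium is a Nash equilibrium, and all of them have the same utilities and
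revenue. We construct examples showing that uniqueness fails as soon as either one of
the bidders is only required to resist unconditional deviations. For fixed $m$ and
$v$, the utilities and revenue of an $\epsilon$-correlated equilibrium are within
$O(\sqrt\epsilon)$ of their equilibrium values, and we give a matching lower bound
that holds already for $\epsilon$-Nash equilibria.
\end{abstract}

\section{Introduction}

A market with complementarities may have no Walrasian equilibrium. One way to obtain a
prediction for such a market is to sell the items in simultaneous first price auctions
and study the resulting game \cite{HKMN11}. The basic example is the \AND-\OR\ game.
The \AND\ player has value $1$ for the set of all $m$ items, and the \OR\ player has
value $v$ for any single item. When $v>1/m$, no prices clear the market. Hassidim,
Kaplan, Mansour and Nisan \cite{HKMN12} proved that the game still makes a sharp
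prediction when there are two items and ties are broken item by item: all its mixed
Nash equilibria have the same marginal bid distributions, utilities and revenue.

This prediction assumes that the players randomize independently and optimize exactly.
Players who talk before the auction, or who learn from repeated play, need do neither.
Small swap regret only guarantees an approximate correlated equilibrium, and small
external regret only guarantees an approximate coarse correlated equilibrium. We ask
how much of the prediction survives. The following answers hold for all $m\ge2$, all
$v>1/m$ and all tie breaking rules.

First, the characterization of \cite{HKMN12} extends to correlated equilibria. In
fact, the game has no correlated equilibria other than its Nash equilibria
(Theorem~\ref{thm:main}). The proof rests on one identity, and it also gives a short
new proof of the Nash characterization.

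Second, the conditional incentive constraints of both players are needed. We call a
player \emph{coarse} if only deviations that ignore the recommended bid are required
to be unprofitable for that player. For either choice of one coarse player, we
construct an equilibrium in which \OR\ wins more often and the revenue is lower
(Theorem~\ref{thm:coarse}). The failure is not always a small perturbation. Fix $m$
and let $v$ decrease to $1/m$. The Nash utilities of both players then tend to zero,
but with one coarse player both utilities can stay above a positive constant.

Third, we find the exact order of the error caused by inexact optimization. For fixed
$m$ and $v$, the utilities, revenue and welfare of an $\epsilon$-correlated
equilibrium are within $O(\sqrt\epsilon)$ of their Nash values
(Theorem~\ref{thm:stable}). The bound on \OR's utility and on the revenue cannot be
improved, even for independent bids (Theorem~\ref{thm:sqrt}).

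\smallskip
\noindent{\bf Related Work:}
An equilibrium of the $m$-item game was found in \cite{HKMN11}, where characterizing
all equilibria was left open. The closest work is \cite{HKMN12}, which treats exact
Nash equilibria for two items. Its proof replaces \AND's strategy by a maximally
correlated one while keeping \OR's strategy fixed, a step that uses the independence
of the players. Our Lemmas~\ref{lem:and} and~\ref{lem:or} extend the best response
calculations of these two papers. One of our examples uses the freedom in \AND's
strategy that was found in \cite{HKMN12}.

For a single item, Feldman, Lucier and Nisan \cite{FLN16} showed that every correlated
equilibrium of the first price auction is outcome-equivalent to a mixture of pure
equilibria, and that coarse equilibria need not be. See also \cite{DKT14,AB25}. Pavlov
\cite{Pavlov23} showed that in the two-bidder all-pay auction with no reserve price,
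correlated equilibria are payoff equivalent to the Nash equilibrium. The deviation
that raises all low bids to a common floor, which is central to our proof, is the
uniform upward deviation of Bergemann, Brooks and Morris \cite{BBM17}. It is also used
in \cite{FLN16}.

Equilibria in which only one player is coarse were studied for Bertrand competition by
Maiti et al.\ \cite{MLJR26}. The revenue of approximate correlated equilibria of
single-item first price auctions is studied in \cite{IS26,Sqrt26}, and a square root
loss appears in \cite{Sqrt26}. We know of no earlier characterization of the
correlated or the approximate equilibria of the \AND-\OR\ game.

\section{The \AND-\OR\ Game: Model and preliminaries}

There are $m\ge2$ items. We write $h=1/m$ and assume throughout that $v>h$. The \AND\
player (he) has value $1$ if he wins all the items and $0$ otherwise. The \OR\ player
(she) has value $v$ if she wins at least one item and $0$ otherwise. Utilities are
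quasi-linear and both players are risk neutral. They submit bid vectors
$x,y\in[0,H]^m$, respectively, where $H>\max\{1,v\}$. Each item goes to a highest
bidder, who pays the bid. The tie breaking rule is any measurable rule. It may be
randomized and may depend on all the bids.

Let $\mu$ be a distribution of $(x,y)$. We denote the expected utilities of \AND\ and
\OR\ under $\mu$ by $U$ and $W$. A \emph{deviation} of a player is a measurable map
from that player's bid to a new bid.

\begin{definition}
The distribution $\mu$ is an \emph{$\epsilon$-correlated equilibrium} if no deviation
raises the expected utility of the deviating player by more than $\epsilon$. If $\mu$
is also a product of a distribution of $x$ and a distribution of $y$, it is an
\emph{$\epsilon$-Nash equilibrium}. We omit $\epsilon$ when it is $0$.

The distribution $\mu$ is an \emph{\AND-coarse equilibrium} if \AND\ cannot gain by a
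constant deviation and \OR\ cannot gain by any deviation. An \emph{\OR-coarse
equilibrium} is defined with the roles exchanged.
\end{definition}

The last two notions lie between correlated and coarse correlated equilibrium.

Let $a_j$ be the indicator that \AND\ wins item $j$, and let $L=m-\sum_j a_j$ be the
number of items he loses. Since $\one[L=0]=1-L+(L-1)^+$, his utility is
\begin{equation}\label{eq:uand}
u_{and}=\sum_j(1-x_j)a_j-(m-1)+(L-1)^+ .
\end{equation}

We use one family of strategies for each player. For $0<c<v$, let $F_c$ be the CDF
with
\[
F_c(t)=\frac{v-c}{v-t}\qquad(0\le t\le c).
\]
Let $\cF_c$ be the set of distributions of $x$ in which every $x_j$ has CDF $F_c$ and
$\Pr[x=0]=F_c(0)$. Under such a distribution, almost surely either $x=0$ or all the
coordinates of $x$ lie in $(0,c]$. Let $D_c\in\cF_c$ be the distribution of
$(r,\dots,r)$, where $r$ has CDF $F_c$.

\begin{lemma}\label{lem:and}
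Against any strategy in $\cF_c$, every bid of \OR\ has expected utility at most $v-c$.
Equality holds if she bids $s\in(0,c]$ on one item and $0$ on the others.
\end{lemma}

\begin{proof}
The only atom of $F_c$ is at $0$. Hence, almost surely, a bid $y$ wins an item only if
$x=0$ or $0<x_j<y_j$ for some $j$. Its expected payment is $\sum_j y_jF_c(y_j)$. By
the union bound its utility is at most
\[
vF_c(0)+\sum_j\bigl[(v-y_j)F_c(y_j)-vF_c(0)\bigr].
\]
No bracket is positive, because $(v-t)F_c(t)\le v-c=vF_c(0)$ for all $t\ge0$. A single
positive bid $s\le c$ has utility $(v-s)F_c(s)=v-c$. \qed
\end{proof}

Let $\mathbf c=(c_1,\dots,c_m)$ be a positive vector with $\sum_jc_j\le1$. Let
$G_{\mathbf c}$ be the distribution of $y$ in which at most one coordinate is positive
and
\[
\Pr[y_j\le t]=\frac{1-c_j}{1-t}\qquad(0\le t\le c_j).
\]
These conditions define a unique distribution: $y_j>0$ with probability $c_j$, and
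$y=0$ with the remaining probability $1-\sum_jc_j$.

\begin{lemma}\label{lem:or}
Against $G_{\mathbf c}$, every bid of \AND\ has expected utility at most
$1-\sum_jc_j$. Equality holds if $0<x_j\le c_j$ for all $j$. If $\sum_jc_j=1$, it also
holds for $x=0$.
\end{lemma}

\begin{proof}
If all the coordinates of $x$ are positive, then almost surely there is no tie and
$L\le1$. By (\ref{eq:uand}) the utility is
\[
\sum_j(1-x_j)\Pr[y_j\le x_j]-(m-1)\le\sum_j(1-c_j)-(m-1)=1-\sum_jc_j,
\]
with equality when $x_j\le c_j$ for all $j$. For a general $x$, raising the zero
coordinates to $\eta>0$ almost surely loses no item and costs at most $m\eta$. Letting
$\eta\to0$ gives the same upper bound. If $\sum_jc_j=1$, the bid $x=0$ almost surely
loses an item, and it pays nothing. \qed
\end{proof}

We write $G^*=G_{(h,\dots,h)}$, $F=F_h$ and $Q(t)=(1-h)/(1-t)$. Thus $Q$ is the CDF of
each $y_j$ under $G^*$, on $[0,h]$. The two lemmas give the following.

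\begin{corollary}\label{cor:nash}
For every $P\in\cF_h$, the product $P\times G^*$ is a Nash equilibrium, with $U=0$ and
$W=v-h$.
\end{corollary}

The equilibrium of \cite{HKMN11} is $D_h\times G^*$.

\section{Characterization of the correlated equilibria}\label{sec:char}

This section proves the two positive results. Section~\ref{sec:limits} gives the
examples that match them.

\begin{theorem}\label{thm:main}
Let $m\ge2$ and $v>1/m$, and fix any tie breaking rule. A distribution $\mu$ is a
correlated equilibrium if and only if $\mu=P\times G^*$ for some $P\in\cF_h$. In
particular, every correlated equilibrium is a Nash equilibrium.
\end{theorem}

For $m=2$, these are the equilibria listed in \cite{HKMN12}.

\begin{theorem}\label{thm:stable}
For $m\ge2$ and $v>1/m$ there is a constant $C=C(m,v)$ such that, for every
$\epsilon\in[0,1]$ and every tie breaking rule, every $\epsilon$-correlated
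equilibrium satisfies
\[
|U|\le C\epsilon,\qquad |W-(v-h)|\le C\sqrt\epsilon .
\]
Moreover, each player's expected payment, the probability that \OR\ wins an item, the
expected revenue and the expected welfare are within $C\sqrt\epsilon$ of their values
in $D_h\times G^*$.
\end{theorem}

Here is the plan of the proof. In Section~\ref{s:floor} each player raises bids to a
floor $t$. The payoff of this deviation has a lower bound that depends only on the
prices and the winners. In Section~\ref{s:tight} we average over $t\in[0,h]$, and find
that none of the resulting constraints can have much slack. In Section~\ref{s:prices}
we turn the nearly tight constraints into integral equations that determine the price
distribution. This proves Theorem~\ref{thm:stable}. In Section~\ref{s:complete} we
recover the bids from the prices, which proves Theorem~\ref{thm:main}.

Throughout the section, $\mu$ is an $\epsilon$-correlated equilibrium with
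$0\le\epsilon\le1$. The constants in $O(\cdot)$ depend only on $m$ and $v$.

\subsection{Both Players Can Raise Their Bids to a Floor}\label{s:floor}

We write $p\vee t$ for $\max\{p,t\}$. Let $p_j=x_j\vee y_j$ be the price of item $j$.
Choose an item uniformly at random, independently of the play. Let $p$ be its price,
and let $a$ be the indicator that \AND\ wins it. For $t\ge0$ define
\[
A(t)=\Pr[a=1,\ p>t],\qquad B(t)=\Pr[a=0,\ p>t].
\]
The expected payments of \AND\ and \OR\ are $m\int_0^\infty A$ and $m\int_0^\infty B$.
Define also
\begin{align}
\alpha(t)&=\E\bigl[(1-p\vee t)\,\one[a=1\text{ or }p\le t]\bigr]
   =(1-t)(1-B(t))-\int_t^\infty A,\label{eq:alpha}\\
\beta(t)&=\E\bigl[(v-p\vee t)\,\one[a=0\text{ or }p\le t]\bigr]
   =(v-t)(1-A(t))-\int_t^\infty B.\label{eq:beta}
\end{align}
The second equality in each line follows from $p\vee t=t+(p-t)^+$.

\begin{lemma}\label{lem:floor}
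We have $U+\epsilon\ge0$, and for every $t\ge0$,
\[
d_1(t):=1-h+h(U+\epsilon)-\alpha(t)\ge0,\qquad d_2(t):=W+\epsilon-\beta(t)\ge0 .
\]
\end{lemma}

\begin{proof}
Bidding $0$ gives \AND\ a nonnegative utility, so $U+\epsilon\ge0$.

Fix $0<\eta<H-\max\{1,v\}$. Let \AND\ deviate to $x_j'=\min\{x_j\vee t,1\}+\eta$ on
every item, and let $a_j'$ be the indicator that he then wins item $j$. We claim that
\[
(1-x'_j)a'_j\ \ge\ (1-p_j\vee t)\,\one[a_j=1\text{ or }p_j\le t]-\eta .
\]
When the indicator is $1$ we have $x_j\vee t=p_j\vee t\ge y_j$. If also
$p_j\vee t\le1$, he wins the item at price $(p_j\vee t)+\eta$, and the claim holds
with equality. In every other case the right side is at most $-\eta$, while the left
side is at least $-\eta$. By (\ref{eq:uand}), the deviation has expected utility at
least $m\alpha(t)-(m-1)-m\eta$. This is at most $U+\epsilon$. Letting $\eta\to0$ and
dividing by $m$ gives $d_1(t)\ge0$.

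Next fix an item $j$. Let \OR\ deviate to $\min\{y_j\vee t,v\}+\eta$ on item $j$ and
to $0$ on all the others. Her utility is never below $-\eta$. If $a_j=0$ or
$p_j\le t$, then $y_j\vee t=p_j\vee t\ge x_j$. If also $p_j\vee t\le v$, she wins item
$j$ and has utility $v-(p_j\vee t)-\eta$. So in all cases her utility is at least
\[
(v-p_j\vee t)\,\one[a_j=0\text{ or }p_j\le t]-\eta .
\]
Taking expectations, averaging over $j$ and letting $\eta\to0$ gives
$\beta(t)\le W+\epsilon$. \qed
\end{proof}

\subsection{The Constraints Are Nearly Tight}\label{s:tight}

The following identity is the heart of the proof. By Lemma~\ref{lem:floor}, every term
on its left side is nonnegative.

\begin{lemma}\label{lem:identity}
We have
\[
\int_0^h(d_1+d_2)+(v-h)\int_h^\infty A+(1-h)\int_h^\infty B+h(v-h)(U+\epsilon)
=h(1+v)\epsilon .
\]
\end{lemma}

\begin{proof}
In every outcome, either \AND\ wins all the items or \OR\ wins at least one, but not
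both. Hence $vU+W=v-m\int_0^\infty(vA+B)$, that is,
\begin{equation}\label{eq:sum}
\int_0^\infty(vA+B)=h(v-vU-W).
\end{equation}
Now integrate (\ref{eq:alpha}) and (\ref{eq:beta}) over $[0,h]$. Exchanging the order
of integration gives
$\int_0^h\int_t^\infty A(z)\,dz\,dt=\int_0^\infty\min\{z,h\}A(z)\,dz$, and similarly
for $B$. For $z<h$, the total coefficient of $A(z)$ is $-(v-z)-z=-v$, and that of
$B(z)$ is $-(1-z)-z=-1$. For $z>h$, both coefficients are $-h$. Therefore
\[
\int_0^h(\alpha+\beta)=h(1+v-h)-\int_0^h(vA+B)-h\int_h^\infty(A+B).
\]
Put $S=(v-h)\int_h^\infty A+(1-h)\int_h^\infty B$. By (\ref{eq:sum}), the right side
equals $h(1-h)+h(vU+W)+S$. It follows that
\begin{align*}
\int_0^h(d_1+d_2)&=h(1-h)+h^2(U+\epsilon)+h(W+\epsilon)-\int_0^h(\alpha+\beta)\\
&=h(1+h)\epsilon-h(v-h)U-S .
\end{align*}
Adding $S+h(v-h)(U+\epsilon)$ to both sides gives the lemma. \qed
\end{proof}

\begin{corollary}\label{cor:slack}
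Each of $|U|$, $\int_0^h(d_1+d_2)$ and $\int_h^\infty(A+B)$ is $O(\epsilon)$.
\end{corollary}

\begin{lemma}\label{lem:W}
We have $|W-(v-h)|=O(\sqrt\epsilon)$.
\end{lemma}

\begin{proof}
Let $0<\delta\le h$. For $t\in[h-\delta,h]$, equation (\ref{eq:beta}) gives
$\beta(t)\le v-h+\delta$, so $W+\epsilon\le v-h+\delta+d_2(t)$. Averaging over these
$t$ and using Corollary~\ref{cor:slack}, we get $W\le v-h+\delta+O(\epsilon/\delta)$.

Since $A$ is nonincreasing,
$A(h+\delta)\le\delta^{-1}\int_h^\infty A=O(\epsilon/\delta)$. Hence
\[
W+\epsilon\ge\beta(h+\delta)\ge v-h-\delta-vA(h+\delta)-\int_h^\infty B
\ge v-h-\delta-O(\epsilon/\delta).
\]
Take $\delta=h\sqrt\epsilon$ if $\epsilon>0$, and let $\delta\to0$ if $\epsilon=0$.
\qed
\end{proof}

\subsection{The Prices Are Determined}\label{s:prices}

Let $A^*$ and $B^*$ be the functions $A$ and $B$ of the equilibrium $D_h\times G^*$.
They vanish on $[h,\infty)$.

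\begin{lemma}\label{lem:prices}
We have $\int_0^\infty\bigl(|A-A^*|+|B-B^*|\bigr)=O(\sqrt\epsilon)$.
\end{lemma}

\begin{proof}
For $t\in[0,h]$, the definitions of $d_1$ and $d_2$ can be rewritten as
\begin{align*}
(1-t)(1-B(t))-\int_t^hA&=1-h+\xi_1(t),\\
(v-t)(1-A(t))-\int_t^hB&=v-h+\xi_2(t),
\end{align*}
where
\begin{align*}
\xi_1(t)&=h(U+\epsilon)-d_1(t)+\int_h^\infty A,\\
\xi_2(t)&=W+\epsilon-(v-h)-d_2(t)+\int_h^\infty B .
\end{align*}
Put $\xi=|\xi_1|+|\xi_2|$. By Corollary~\ref{cor:slack} and Lemma~\ref{lem:W},
$\int_0^h\xi=O(\sqrt\epsilon)$. The same reasoning applies to $D_h\times G^*$ with
$\epsilon=0$. So $A^*$ and $B^*$ satisfy the two equations with zero error terms,
almost everywhere.

Let $\Delta=|A-A^*|+|B-B^*|$, $Z(t)=\int_t^h\Delta$ and $K=1/\min\{1-h,v-h\}$.
Subtracting the two systems gives $-Z'=\Delta\le K(Z+\xi)$ almost everywhere on
$[0,h]$. Thus $-(e^{Kt}Z(t))'\le Ke^{Kt}\xi(t)$. Since $Z(h)=0$, we obtain
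\[
Z(0)\le Ke^{Kh}\int_0^h\xi=O(\sqrt\epsilon).
\]
Finally, $\int_h^\infty\Delta=\int_h^\infty(A+B)=O(\epsilon)$. \qed
\end{proof}

\begin{proofof}{Theorem~\ref{thm:stable}}
The bounds on the utilities are Corollary~\ref{cor:slack} and Lemma~\ref{lem:W}.
Lemma~\ref{lem:prices} gives the bounds on the payments, and hence on the revenue. The
probability $\pi$ that \AND\ wins all the items equals $U$ plus his expected payment.
The \OR\ player wins an item with probability $1-\pi$, and the expected welfare is
$\pi+v(1-\pi)$.
\end{proofof}

\subsection{Completing the Proof}\label{s:complete}

\begin{proofof}{Theorem~\ref{thm:main}}
Sufficiency is Corollary~\ref{cor:nash}. For necessity, let $\mu$ be a correlated
equilibrium. Taking $\epsilon=0$ above gives $U=0$ and $W=v-h$. It also gives $A=A^*$
and $B=B^*$, everywhere by right-continuity. So all the bids are almost surely at most
$h$, and
\begin{equation}\label{eq:pricecdf}
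\frac1m\sum_j\Pr[p_j\le t]=F(t)Q(t)\qquad(0\le t\le h).
\end{equation}
A player may switch to a fixed bid on any measurable set of recommended bids.
Consequently, the conditional expected utility given one's own bid is almost surely at
least that of any fixed bid. We proceed in four steps.

\smallskip\noindent
{\bf (I)} \emph{The conditional marginals are bounded.} Fix $j$ and $t\in[0,h]$. Let
$w(y)$ be \OR's conditional expected utility given $y$. By bidding $t+\eta$ on item
$j$ alone and letting $\eta\to0$, we get $w(y)\ge(v-t)\Pr[x_j\le t\mid y]$. For $t=h$
this says that $w(y)\ge v-h$. The mean of $w$ is $v-h$, so $w(y)=v-h$ almost surely.
Hence
\[
\Pr[x_j\le t\mid y]\le F(t)\quad\text{almost surely.}
\]
Similarly, \AND's conditional expected utility given $x$ is nonnegative and has mean
$0$, so it is $0$ almost surely. If he bids $t+\eta$ on item $j$ and $h+\eta$ on the
others, he wins all the others. Letting $\eta\to0$ gives
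$(1-t)\Pr[y_j\le t\mid x]-(m-1)h\le0$. Since $(m-1)h=1-h$, we get
\[
\Pr[y_j\le t\mid x]\le Q(t)\quad\text{almost surely.}
\]

\smallskip\noindent
{\bf (II)} \emph{These bounds are attained.} Conditioning on $y$, step (I) gives
\[
\Pr[p_j\le t]\le F(t)\Pr[y_j\le t]\le F(t)Q(t).
\]
By (\ref{eq:pricecdf}), equality holds for every $j$. As $F(t)>0$, we have
$\Pr[y_j\le t]=Q(t)$, and then step (I) forces $\Pr[y_j\le t\mid x]=Q(t)$ almost
surely. Using rational $t$ and right-continuity, for almost every $x$ the conditional
CDF of every $y_j$ is $Q$. Conditioning on $x$ instead shows in the same way that
every $x_j$ has CDF $F$.

\smallskip\noindent
{\bf (III)} \emph{The bids are independent.} Let \AND\ deviate to the constant bid
$(t,\dots,t)$, where $0<t<h$. Ties have probability zero, and he loses
$L_t=|\{j:y_j>t\}|$ items. By (\ref{eq:uand}) his expected utility is
\[
m(1-t)Q(t)-(m-1)+\E(L_t-1)^+=\E(L_t-1)^+ .
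\]
This is at most $U=0$, so $L_t\le1$ almost surely. Letting $t\to0$, we see that $y$
almost surely has at most one positive coordinate. Together with step (II), this says
that the conditional distribution of $y$ given $x$ is $G^*$, for almost every $x$.
Hence $\mu=P\times G^*$, where $P$ is the distribution of $x$.

\smallskip\noindent
{\bf (IV)} \emph{The bids of \AND\ vanish together.} The constant bid
$(\eta,\dots,\eta)$ gives \OR\ at least $v\Pr[\min_jx_j=0]-m\eta$, and $W=vF(0)$. So
$\Pr[\min_jx_j=0]\le F(0)$. Each of the events $\{x_j=0\}$ has probability $F(0)$, so
they coincide up to null sets. Therefore $\Pr[x=0]=F(0)$ and $P\in\cF_h$.
\end{proofof}

\section{Limits of the characterization}\label{sec:limits}

We now show that Theorems~\ref{thm:main} and~\ref{thm:stable} cannot be strengthened
by making a player coarse, or by improving the exponent of $\epsilon$. By
Theorem~\ref{thm:stable} with $\epsilon=0$, all the quantities compared below have a
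single value in Nash equilibrium.

\begin{theorem}\label{thm:coarse}
Let $m\ge2$ and fix any tie breaking rule. Each of the following statements holds both
for \AND-coarse equilibria and for \OR-coarse equilibria.
\begin{enumerate}
\item For every $v>1/m$ there is such an equilibrium in which \OR\ has a higher
utility, \OR\ wins an item with a higher probability, and the revenue is lower, than
in Nash equilibrium. The welfare also differs, unless $v=1$.
\item There are $\gamma>0$ and $v_0>1/m$, depending only on $m$, such that for every
$v\in(1/m,v_0)$ there is such an equilibrium with $U\ge\gamma$ and $W\ge\gamma$.
\end{enumerate}
\end{theorem}

The Nash utilities are $0$ and $v-1/m$. So by the second statement, a single coarse
player can multiply \OR's utility by a factor that is unbounded as $v\to1/m$.

\begin{theorem}\label{thm:sqrt}
Let $m\ge2$, $v>1/m$ and $0<\epsilon<m(v-h)$. Under every tie breaking rule there is
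an $\epsilon$-Nash equilibrium with
\[
W=v-h-\sqrt{(v-h)\epsilon/m}.
\]
For fixed $m$ and $v$, its revenue and the probability that \OR\ wins an item differ
from their Nash values by $\Omega(\sqrt\epsilon)$. The same holds for the welfare if
$v\ne1$.
\end{theorem}

The two constructions for Theorem~\ref{thm:coarse} follow one idea. We choose the
overall bid distribution of one player so that we know the best constant deviation of
the coarse opponent. Conditional on the first player's bid, we then vary the coarse
player's strategy among those of Lemma~\ref{lem:and} or Lemma~\ref{lem:or}, so that
this bid remains a best response. It remains to check that the coarse player earns at
least as much as the best constant deviation.

In all the examples \OR\ bids on at most one item, and \AND's bid is either $0$ or
positive on every item. Let $s$ be her largest bid, and let $\omega$ be the indicator
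that she wins an item. Her expected payment is $\E[s\omega]$, and his is
$1-\E\omega-U$. Hence
\begin{equation}\label{eq:rev}
\begin{aligned}
W&=\E[(v-s)\omega],\\
\text{revenue}&=1-U-\E[(1-s)\omega],\\
\text{welfare}&=1+(v-1)\E\omega .
\end{aligned}
\end{equation}
Under $G^*$, the bid $s$ has CDF $\Gamma(s)=(m-1)s/(1-s)$ on $[0,h]$. Let $\lambda$ be
the measure on $[0,v)$ with an atom $1/v$ at $0$ and density $1/(v-r)^2$. Then $F_c$
is the CDF of $(v-c)\lambda$ restricted to $[0,c]$.

\subsection{\AND\ Is Coarse}\label{s:andcoarse}

Fix $0<\sigma\le c<h$. Draw $y$ from $G^*$. If $s\le\sigma$, draw $x$ from $D_c$, and
otherwise draw $x$ from $D_h$.

By Lemma~\ref{lem:and}, almost every $y$ is a best response to the conditional
distribution of $x$, and
\begin{equation}\label{eq:W1}
W=v-h+(h-c)\Gamma(\sigma).
\end{equation}
By Lemma~\ref{lem:or}, no constant deviation gives \AND\ more than $0$. So this is an
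\AND-coarse equilibrium whenever $U\ge0$.

The bid $(r,\dots,r)$ has utility $1-mr$ if $r>s$, and $-(m-1)r$ if $r<s$. For
$0<s\le b\le h$, the utility of $D_b$ against the bid $s$ is therefore
\[
\Phi(b,s)=(v-b)\left[\int_s^b\frac{1-r}{(v-r)^2}\,dr
 -(m-1)\int_0^b\frac{r}{(v-r)^2}\,dr\right].
\]
We use the same formula for $s=0$. Let $\varphi(s)=\Phi(h,s)/(v-h)$. This function is
continuous and decreasing, and
\begin{equation}\label{eq:Phi}
\Phi(b,s)=(v-b)\bigl(\varphi(s)-\psi(b)\bigr),\qquad\text{where }
\psi(b)=\int_b^h\frac{1-mr}{(v-r)^2}\,dr .
\end{equation}
In particular $\varphi(0)=\psi(0)>0$. Since \AND\ has utility $0$ in $D_h\times G^*$,
we have $\int_0^h\Phi(h,s)\,d\Gamma(s)=0$, and so
\begin{equation}\label{eq:U1}
U=\int_0^\sigma\bigl(\Phi(c,s)-\Phi(h,s)\bigr)\,d\Gamma(s).
\end{equation}

\begin{proofof}{Theorem~\ref{thm:coarse} for \AND-coarse equilibria}
For the first statement, fix $\sigma\in(0,h)$ with $\varphi(\sigma)>0$. By
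(\ref{eq:Phi}), the integrand in (\ref{eq:U1}) is at least
\[
(h-c)\varphi(\sigma)-(v-c)\psi(c).
\]
As $c\to h$ we have $\psi(c)=O((h-c)^2)$, because $1-mr=m(h-r)$. So $U>0$ for $c$
close enough to $h$.

Given $s$, the probability that \OR\ wins is $F_c(s)>F(s)$ when $s\le\sigma$, and it
is $F(s)$ otherwise. Hence $\E\omega$, $\E[(v-s)\omega]$ and $\E[(1-s)\omega]$ all
exceed their Nash values. The statement follows from (\ref{eq:rev}).

For the second statement, take $c=h/2$. The formula for $\Phi(h/2,s)$ is continuous in
$(s,v)$ at the point $(0,h)$. Its value there is
$(h/2)\int_0^{h/2}m/(h-r)\,dr>0$. So there are $\kappa>0$ and $\sigma\in(0,h/2]$,
depending only on $m$, such that $\Phi(h/2,s)\ge2\kappa$ for all $s\le\sigma$ and all
$v$ close enough to $h$. On the other hand, $1-mr\le m(v-r)$ gives
\[
\Phi(h,s)\le(v-h)\psi(0)\le m(v-h)\ln\frac{v}{v-h},
\]
which is at most $\kappa$ for $v$ close enough to $h$. By (\ref{eq:U1}) and
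(\ref{eq:W1}), we get $U\ge\kappa\Gamma(\sigma)$ and $W\ge h\Gamma(\sigma)/2$. Neither
bound depends on $v$.
\end{proofof}

\subsection{\OR\ Is Coarse}\label{s:orcoarse}

Now we draw $x$ first, from a distribution in $\cF_c$, and then draw $y$ from
$G_{\mathbf c(x)}$. We require that $x_j\le c_j(x)$ for all $j$, and that
$\mathbf c(0)=(h,\dots,h)$. By Lemma~\ref{lem:or}, almost every $x$ is then a best
response to the conditional distribution of $y$, and
\begin{equation}\label{eq:U2}
U=\E\Bigl[1-\sum_jc_j(x)\Bigr].
\end{equation}
By Lemma~\ref{lem:and}, no constant deviation gives \OR\ more than $v-c$. So this is
an \OR-coarse equilibrium whenever $W\ge v-c$.

For an affine function $f$ and $0\le r<1$, put $I_f(r)=\int_r^h f(t)(1-t)^{-2}dt$.
Under $G_{\mathbf c}$, the positive part of $y_j$ has density $(1-c_j)/(1-t)^2$ on
$(0,c_j]$. Therefore
\begin{equation}\label{eq:f}
\E[f(s)\omega\mid x]=\sum_j(1-c_j)\bigl(I_f(x_j)-I_f(c_j)\bigr),
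\qquad\text{where }c_j=c_j(x).
\end{equation}

\begin{proofof}{Theorem~\ref{thm:coarse} for \OR-coarse equilibria}
For the first statement take $c=h$. Let $x=0$ with probability $F(0)$. Otherwise, draw
the coordinates of $x$ independently from $F$ conditioned on $(0,h]$. This
distribution belongs to $\cF_h$. The event
\[
T=\{x_1\ge2h/3\ \text{ and }\ x_2\le h/3\}
\]
has positive probability. For a small $\delta\in(0,h/2)$, let
\[
\mathbf c(x)=(h+\delta,\,h-\delta,\,h,\dots,h)\ \text{ on }T,\qquad
\mathbf c(x)=(h,\dots,h)\ \text{ off }T .
\]
The requirements on $\mathbf c(x)$ hold, and $U=0$ by (\ref{eq:U2}).

Setting $\delta=0$ would give a Nash equilibrium. For $x\in T$, the right side of
(\ref{eq:f}) exceeds its value at $\delta=0$ by
\[
\delta\bigl(I_f(x_2)-I_f(x_1)\bigr)-(1-h-\delta)I_f(h+\delta)
 -(1-h+\delta)I_f(h-\delta).
\]
Since $I_f$ is smooth near $h$ and $I_f(h)=0$, the last two terms sum to
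$O(\delta^2)$. If $f$ is positive on $[0,h]$, the first term is at least
$\delta\int_{h/3}^{2h/3}f(t)\,dt$. So for small $\delta$, the expectation
$\E[f(s)\omega]$ exceeds its Nash value for each of the three functions $v-s$, $1$ and
$1-s$. The first gives $W>v-h$, so we have an \OR-coarse equilibrium. The other two
give the rest of the statement, by (\ref{eq:rev}).

For the second statement we choose $b,c\in(h/2,h)$, depending only on $m$. Draw
$x=(r,\dots,r)$ from $D_c$. Let $\mathbf c(x)=(b,\dots,b)$ if $0<r\le h/2$, and let
$\mathbf c(x)=(h,\dots,h)$ otherwise. The requirements on $\mathbf c(x)$ hold. For
$r\le z\le h$, write
\[
\Psi(z,r)=m(1-z)\int_r^z\frac{v-t}{(1-t)^2}\,dt .
\]
By (\ref{eq:f}), \OR's expected utility given $r$ is $\Psi(b,r)$ in the first case and
$\Psi(h,r)$ in the second. Her utility in $D_h\times G^*$ is $v-h$, so
$\int_{[0,h]}\Psi(h,r)\,d\lambda(r)=1$. Hence
\begin{equation}\label{eq:W2}
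\frac{W}{v-c}=1+\int_{(0,h/2]}\bigl(\Psi(b,r)-\Psi(h,r)\bigr)\,d\lambda(r)
 -\int_{(c,h]}\Psi(h,r)\,d\lambda(r).
\end{equation}

We first choose $b$. At $v=h$, with $f(t)=h-t$, we have
\[
\Psi(b,r)-\Psi(h,r)=m(h-b)I_f(r)-m(1-b)I_f(b).
\]
Here $I_f(r)\ge I_f(h/2)>0$ for $r\le h/2$, and $I_f(b)=O((h-b)^2)$. So we can fix
$b\in(h/2,h)$ and $\kappa>0$ such that the difference is at least $2\kappa$ for all
$r\in[0,h/2]$. By uniform continuity, there is $v_0\in(h,1]$ such that it is at least
$\kappa$ for all these $r$ and all $v\in(h,v_0)$. For such $v$ we have
$\lambda((0,h/2])\ge h/2$. So the first integral in (\ref{eq:W2}) is at least
$\kappa h/2$.

Next we choose $c$. Since $h\le1/2$,
\[
\Psi(h,r)\le\frac{m(h-r)(v-r)}{1-h}\le2m(v-r)^2 .
\]
So the second integral in (\ref{eq:W2}) is at most $2m(h-c)$. Fix $c\in(h/2,h)$ with
$2m(h-c)\le\kappa h/2$. Then $W\ge v-c$, and we have an \OR-coarse equilibrium.
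Finally, $W\ge h-c$, and by (\ref{eq:U2}),
\[
U=(1-mb)(v-c)\,\lambda((0,h/2])\ge(1-mb)(h-c)h/2 .
\]
Both bounds are positive and depend only on $m$.
\end{proofof}

\subsection{The Square Root Is Necessary}\label{s:sqrt}

\begin{proofof}{Theorem~\ref{thm:sqrt}}
Let $\delta=\sqrt{(v-h)\epsilon/m}$, so that $0<\delta<v-h$. Consider the product
$D_{h+\delta}\times G^*$. By Lemma~\ref{lem:and}, \OR\ is best responding, and
$W=v-h-\delta$.

By Lemma~\ref{lem:or}, no deviation gives \AND\ more than $0$, and his bids
$(r,\dots,r)$ with $r\le h$ give exactly $0$. With probability
$1-F_{h+\delta}(h)=\delta/(v-h)$ he bids $r\in(h,h+\delta]$. He then wins all the
items and has utility $1-mr\in[-m\delta,0)$. Hence
\[
0\ge U\ge-\frac{m\delta^2}{v-h}=-\epsilon,
\]
and we have an $\epsilon$-Nash equilibrium.

For $s\le h$ we have $F_{h+\delta}(s)=(1-\delta/(v-h))F(s)$. So $\E\omega$ and
$\E[(1-s)\omega]$ equal their Nash values multiplied by $1-\delta/(v-h)$. Those Nash
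values are positive constants that depend only on $m$ and $v$. Thus the probability
that \OR\ wins an item falls by $\Omega(\sqrt\epsilon)$. By (\ref{eq:rev}) and
$U\le0$, the revenue rises by $\Omega(\sqrt\epsilon)$, and the welfare changes by
$\Omega(\sqrt\epsilon)$ if $v\ne1$.
\end{proofof}

\end{document}
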